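# Sharp Gaps in Kuhn's Equivalence Theorem for Finite Games in Intrinsic Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how nearly Kuhn's equivalence theorem can hold without perfect recall. The setting is that of finite solvable games in intrinsic form, causal or not, in which every agent has at least two decisions. The *Kuhn constant* of a player is the largest $r$ such that each of her mixed strategies can be replaced by a behavioral one that gives every outcome at least $r$ times its probability, whatever Nature and the other players do. First, we prove that the three largest possible values of this constant are $1$, $3/4$ and $19/27$. The value $1$ characterizes perfect recall, and the possible values accumulate at $1-1/e$. Second, we prove that a constant above $1/4$ forces the player's own agents to be causally ordered, once Nature and the other players' pure strategies are fixed. Witsenhausen's noncausal example has constant exactly $1/4$. We also find the sharp thresholds for perfect recall and for causality in total variation.

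## 1 Introduction

Kuhn proved that, on a game tree, behavioral strategies can replace mixed ones exactly when the player has perfect recall [6]. Witsenhausen's intrinsic model [10] dispenses with the tree. It includes models that are solvable, meaning that strategies determine a unique outcome, although no agent can be said to act first.

Heymann, De Lara and Chancelier turned this model into a representation of games, and proved Kuhn's theorem for finite causal games [4]. They later covered continuous action sets, and obtained a converse under a partial causality assumption [5]. These results concern exact equivalence. They leave room for an approximate theorem, in which a slight failure of recall, or of causality, would cost only a slight error.

We show that no such theorem exists for worst-case errors, and we compute by how much it fails. Consider a finite solvable game in which every agent has at least two decisions. Let $K$ be the Kuhn constant of a player, and let $D$ be the corresponding worst-case error in total variation. We obtain the following bounds, whatever the size of the game. All four are attained.

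| The player | Kuhn constant | Total variation error |
|---|---|---|
| lacks perfect recall | $K\le 3/4$ | $D\ge 3-2\sqrt2\approx0.172$ |
| is not causal | $K\le 1/4$ | $D\ge \frac12-(1-2^{-1/3})^3\approx0.491$ |

Our main result is a second gap: **no player has a Kuhn constant strictly between $19/27$ and $3/4$**. To prove it, we describe how a player with $K>19/27$ can forget, and we use this description to build a behavioral strategy that achieves $3/4$. We also show that $1-(1-1/k)^k$ is a Kuhn constant for every $k\geq 2$. The case $k=3$ gives $19/27$.

Earlier quantitative work on imperfect recall includes the price of uncorrelation [3] and the value of recall [2]. Both compare payoffs and show how large a loss can be. Our question is how small a nonzero loss can be, and we know of no earlier answer, even on trees. The closest result in spirit is Rauh's gap of $\log 2$ for the maximal divergence from an exponential family [7, Corollary 10]. It concerns one distribution at a time, whereas one strategy must here serve against all opponents. The constant $1-1/e$ is familiar from correlation gaps [1]. The only outside result used in our proofs is a theorem of Szörényi on partitions of the Boolean cube [9], which we extend to arbitrary finite alphabets.

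In Sect. 2, we define $K$ and $D$ and express them through partitions into cylinders. Sect. 3 contains two obstructions and the extremal examples. The gap theorems are proved in Sect. 4, and the extension of Szörényi's theorem in Appendix A.

## 2 Finite games in intrinsic form and their Kuhn constant

We recall the model in §2.1, define the two measures of approximation in §2.2, and give them a combinatorial form in §2.3.

### 2.1 Finite W-games and perfect recall

A finite W-game [4] has a finite set $\mathbb A$ of agents, partitioned into sets $\mathbb A^p$, one per player $p$. It has a finite set $\Omega$ of states of Nature, and finite decision sets $\mathbb U_a$ with complete fields $\mathcal U_a$. Each agent $a$ has an information field $\mathcal I_a$ over the configuration space $\mathbb H=\Omega\times\prod_a\mathbb U_a$. His pure strategies are the $\mathcal I_a$-measurable mappings $\lambda_a:\mathbb H\to\mathbb U_a$.

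The game is *solvable* if, for each $\omega$ and each pure profile $\lambda$, the equations $u_a=\lambda_a(\omega,u)$, $a\in\mathbb A$, have exactly one solution $u$. Preferences play no role below.

**Throughout, the game is finite and solvable, $|\mathbb U_a|\ge2$ for all $a$, and a player $p$ is fixed.**

Following [5], we define perfect recall by ordering only the agents of $p$.

**Definition 1.** The player $p$ has *perfect recall* if one can assign a total ordering of $\mathbb A^p$ to each configuration so that the following holds. For every sequence $\kappa=(a_1,\dots,a_j)$, the set $\mathbb H_\kappa$ of configurations whose ordering begins with $\kappa$ satisfies
$$\mathbb H_\kappa\cap H\in\mathcal I_{a_j}\qquad\text{for all } H\in\bigvee_{i<j}(\mathcal U_{a_i}\vee\mathcal I_{a_i}).$$

### 2.2 Approximate equivalence

A *site* is a pair $x=(a,G)$, where $a\in\mathbb A^p$ and $G$ is an atom of $\mathcal I_a$. Let $X$ be the set of sites, and put $\mathbb U_x=\mathbb U_a$. The pure strategies of $p$ form the product $\Lambda=\prod_{x\in X}\mathbb U_x$. A mixed strategy is a probability $\mu$ on $\Lambda$. As in [4, §3.3], a behavioral strategy is realized by a product probability $\pi=\bigotimes_x\pi_x$. The letter $\pi$ always denotes such a product.

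An *environment* is a pair $e=(\omega,\lambda^{-p})$ of a state of Nature and pure strategies of the other players. Let $\mathbb Q^e_\mu$ be the distribution of the outcome under $e$ and $\mu$.

**Definition 2.** The *Kuhn constant* $K$ is the largest $r$ such that, for every $\mu$, some $\pi$ satisfies $\mathbb Q^e_\pi\ge r\,\mathbb Q^e_\mu$ for all $e$. The *total variation error* is
$$D=\max_\mu\min_\pi\max_e\ \|\mathbb Q^e_\mu-\mathbb Q^e_\pi\|,\qquad\text{where }\|P-Q\|=\max_S|P(S)-Q(S)|.$$

The extrema exist by compactness, and allowing mixed opponents changes neither quantity. Exact equivalence means $K=1$. In terms of payoffs, $\pi$ secures the fraction $K$ of what $\mu$ earns, simultaneously for all nonnegative criteria, beliefs and opponents.

### 2.3 Cylinders, trees and causality

A *literal* is a pair $(x,u)$ with $u\in\mathbb U_x$. A *word* $\alpha$ is a set of literals with distinct sites, and $[\alpha]\subseteq\Lambda$ is the cylinder it defines. Juxtaposition denotes the union of words with disjoint sets of sites. Two words *clash* at $x$ if they give different values to $x$. We write $u'$ for a value other than $u$, and $0,1$ for two distinct values of a site.

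A configuration $h$ defines a word $c(h)$, which gives the value $h_a$ to each site $(a,G)$ with $h\in G$. Let $\mathbb H_e$ be the set of configurations with state $\omega$ that satisfy the equations of the agents outside $\mathbb A^p$. By solvability, the cylinders $[c(h)]$, $h\in\mathbb H_e$, form a partition $\mathcal P_e$ of $\Lambda$, and
$$\mathbb Q^e_\mu(h)=\mu[c(h)]\qquad(h\in\mathbb H_e).$$
We call these words *cells*. Constant strategies show that every $h$ belongs to some $\mathbb H_e$.

We say that $\pi$ *covers* a nonnegative measure $w$ on $\Lambda$ if $\pi[C]\ge w[C]$ for all cells $C$. Thus $K$ is the largest number such that every measure of mass $K$ is covered.

A *tree* for $\mathcal P_e$ is a decision tree that queries sites, none twice on a branch, and whose leaves are the cells of $\mathcal P_e$. We call $p$ *causal* if every $\mathcal P_e$ has a tree. This says that, given $e$, the identity and the information of her next agent are determined by the decisions of his predecessors. For a one-player game, it is Witsenhausen's causality [4, §2.3].

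For a causal player, we fix one tree per environment. A *node* is the word read from a root to a vertex, ordered along the branch. A *past* of a site is a node at which that site is queried. Every site has at least one past.

**Proposition 3.**

1. Perfect recall implies $K=1$ and $D=0$.
2. If $p$ is causal and every site has only one past, then $p$ has perfect recall.

*Proof.* The first item follows by the argument of [4]. Let $y=(a,G)$. By Definition 1, $G$ lies in one set $\mathbb H_\kappa$ with $\kappa$ ending at $a$, and in one atom of the corresponding join of fields. Hence the part $\alpha_y$ of $c(h)$ that concerns the predecessors of $a$ is the same for all $h\in G$. Set $\pi_y(u)=\mu[\alpha_y(y,u)]/\mu[\alpha_y]$, choosing $\pi_y$ arbitrarily if the denominator vanishes. The product $\pi[c(h)]$ telescopes to $\mu[c(h)]$.

For the second item, order the agents at $h$ by the lengths of the pasts of their sites. This is their order along any branch with leaf $c(h)$. If $h$ and $h'$ lie in the same atom $G$ of $\mathcal I_a$, then the past of $(a,G)$ is an initial segment of both $c(h)$ and $c(h')$. So $a$ has the same predecessors at $h$ and $h'$, in the same order, with the same atoms and decisions. This gives Definition 1. ∎

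A *system* is any finite nonempty family of partitions of a finite product $\prod_{x\in X}\mathbb U_x$ into cylinders, where $|\mathbb U_x|\ge2$ and each site occurs in some cell. The quantities $K$ and $D$ make sense for a system.

**Proposition 4.** Every system has the same $K$ and $D$ as a solvable one-player W-game with one agent per site and one state of Nature per partition. If all the partitions have trees, this game is causal.

*Proof.* Order $X$ linearly. At the configuration $(e,v)$, let $C$ be the cell of $\mathcal P_e$ containing $v$. Agent $x$ observes a blank symbol if $x$ occurs in $C$. Otherwise he observes $e$, $C$, and the decisions of the earlier agents that do not occur in $C$.

Given a pure strategy, the responses to the blank symbol form a point of the product. The cell of any solution contains this point, so it is determined. The other decisions are then determined one after another, and they yield a solution. Hence the game is solvable. A tree for $\mathcal P_e$ extends to the game by calling the remaining agents in order.

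Identify the blank atoms with $X$. Each other site occurs after a single word, namely its cell $C$ followed by the earlier nonblank literals. Given $\mu$, extend any product probability on the blank sites by the conditional probabilities used in Proposition 3. If a cell $c$ of the game extends $C$ and $\mu[C]>0$, then $\pi[c]=\pi[C]\,\mu[c]/\mu[C]$. So $K$ and $D$ are no worse in the game than in the system. Summing over the cells that extend $C$ shows that they are no better. ∎

## 3 Obstructions and examples

We give two upper bounds on $K$ in §3.1, and examples that match them in §3.2.

### 3.1 Clashes and ladders

The cylinder of a node and its complement are both unions of cells of one partition. Suppose that $w$ has mass less than $K$. Covering a slightly larger multiple of $w$ gives a $\pi$ such that, for every node $\alpha$,
$$w[\alpha]\le\pi[\alpha]\le1-w(\Lambda\setminus[\alpha]),\tag{1}$$
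where each inequality is strict whenever its $w$-term is positive.

To *put weight on $\alpha$* means to put it on a point of $[\alpha]$. This point can be chosen to *avoid* $\beta$, that is, to lie outside $[\beta]$, whenever $\beta\not\subseteq\alpha$.

**Lemma 5.** If two words, each a cell or a node, clash at $k$ sites, then $K\le2^{1-k}$.

*Proof.* Put weight $K/2$ on each word, and cover this measure. Each clash contributes a factor at most $1/4$ to the product of the two probabilities. Hence $K^2/4\le4^{-k}$. ∎

A *ladder of length $k$* is a sequence of pairs of nodes $(C_i,E_i)$, $1\le i\le k$, such that:

- $E_i\subseteq C_i$ for all $i$;
- $E_i\subseteq E_{i+1}$ and $E_{i+1}\not\subseteq C_i$ for $i<k$;
- the words $C_i\setminus E_i$ clash pairwise.

Let $\rho_k=1-(1-1/k)^k$, so that $\rho_2=3/4$ and $\rho_3=19/27$.

**Lemma 6.** If there is a ladder of length $k\ge2$, then $K\le\rho_k$.

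*Proof.* Put weight $\frac1k(1-\frac1k)^{i-1}$ on $C_i$, avoiding $E_{i+1}$ when $i<k$. The total mass is $\rho_k$. If $K>\rho_k$, then (1) gives $\pi[E_i]\le(1-1/k)^{i-1}$, and therefore $\pi[C_i\setminus E_i]>1/k$. This is impossible for $k$ disjoint cylinders. ∎

### 3.2 Examples

**Ladder games.** For $k\ge2$, take binary sites $x_1,\dots,x_{k-1}$ and a site $y$ with values $1,\dots,k$. For $1\le i\le k$, the $i$-th tree queries $x_1,\dots,x_{i-1}$ and stops at the first value $1$. If all these values are $0$, it queries $y$ and stops. Let $L_k$ be the causal game that Proposition 4 associates with this system.

**Proposition 7.** We have $K(L_k)=\rho_k$ and $D(L_2)\le3-2\sqrt2$.

*Proof.* Let $E_i=(x_1,0)\cdots(x_{i-1},0)$. The pairs $(E_i(y,i),E_i)$ form a ladder, so $K\le\rho_k$.

Conversely, let $w$ have mass $\rho_k$. With the convention $[E_{k+1}]=\emptyset$, put
$$F_i=[E_i]\setminus[E_{i+1}],\qquad s_i=1-\rho_k+w[E_i].$$
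Set $\pi_{x_i}(0)=s_{i+1}/s_i$. Then $\pi[E_i]=s_i$ for $i\le k$, and $\pi(F_i)=w(F_i)$ for $i<k$. By the inequality of arithmetic and geometric means,
$$\sum_{j=1}^k\frac{w(F_j)}{s_j}=\sum_{j=1}^k\Big(1-\frac{s_{j+1}}{s_j}\Big)\le k-k(1-\rho_k)^{1/k}=1.$$
We can therefore choose $\pi_y(u)\ge\sum_jw(F_j\cap[(y,u)])/s_j$ for all $u$. Since $s_i\ge s_j$ for $j\ge i$, we get $\pi[E_i(y,u)]\ge w[E_i(y,u)]$. Thus $\pi$ covers $w$.

For $k=2$, let $a=\mu[(x_1,0)]$, and let $P_i$ be the conditional law of $y$ given $x_1=i$. Keep the marginal of $x_1$, and take $\pi_y=qP_0+(1-q)P_1$ with $q=2a/(1+a)$. The errors in the two environments are at most $q-a$ and $a(1-q)$. Both equal $a(1-a)/(1+a)$, whose maximum is $3-2\sqrt2$, reached at $a=\sqrt2-1$. ∎

**Witsenhausen's example.** Apply Proposition 4 to the single partition
$$000,\qquad111,\qquad{*}10,\qquad0{*}1,\qquad10{*}$$
of $\{0,1\}^3$, where a star marks an absent site. The three agents $a,b,c$ observe $u_b(1-u_c)$, $u_c(1-u_a)$ and $u_a(1-u_b)$, respectively. This is the example of [10, Theorem 2]; see also [5, §2.3.2]. It is not causal, since no site occurs in all its cells. Put
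$$d_*=\tfrac12-(1-2^{-1/3})^3.$$

**Proposition 8.** As a one-player game, Witsenhausen's example has $K\ge1/4$ and $D\le d_*$.

*Proof.* Given that the first coordinate is $0$, only the cells $000$, ${*}10$ and $0{*}1$ are possible. Any law on these cells comes from a product: the third coordinate sets the mass of $0{*}1$, and the second divides the rest. The same holds given that the first coordinate is $1$, with the second and third coordinates exchanging roles. Hence every $\mu$ agrees on the cells with a mixture $tP+(1-t)P'$ of two products, where we may assume $t\ge1/2$.

Let $\pi^s_x=sP_x+(1-s)P'_x$. Cells have at most three sites, so
$$\pi^s[C]\ge s^3P[C]+(1-s)^3P'[C].$$
Choose $s$ so that $(s^3,(1-s)^3)$ is proportional to $(t,1-t)$. Then $\pi^s[C]\ge(s^3+(1-s)^3)\mu[C]\ge\mu[C]/4$.

For total variation, choose $s=t^{1/3}\ge2^{-1/3}$. Both $\mu$ and $\pi^s$ dominate $s^3P+(1-s)^3P'$ on the cells. Their distance is therefore at most $1-s^3-(1-s)^3\le d_*$. ∎

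## 4 The gap theorems

We treat causality in §4.1 and perfect recall in §4.2. In §4.3, we analyze the players with $K>19/27$. This leads to the second gap in §4.4.

### 4.1 The threshold for causality

**Theorem 9.** Consider a finite solvable W-game in which each agent has at least two decisions. A player who is not causal has $K\le1/4$ and $D\ge d_*$. Witsenhausen's example attains both bounds.

*Proof.* Some partition has no tree. By Proposition 14 in the appendix, two of its cells $C,C'$ clash at three sites or more. Lemma 5 gives $K\le1/4$.

Let $\mu$ put weight $1/2$ on each of these cells. Given $\pi$, let $s$ be the mean, over three clashing sites, of the probabilities of the values prescribed by $C$. Then $\pi[C]\le s^3$ and $\pi[C']\le(1-s)^3$. The error is thus at least
$$1-\min(\tfrac12,s^3)-\min(\tfrac12,(1-s)^3).$$
This expression is symmetric about $s=1/2$. It decreases on $[1/2,2^{-1/3}]$ and increases afterwards, so its minimum is $d_*$. Sharpness follows from Proposition 8. ∎

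### 4.2 The threshold for perfect recall

**Theorem 10.** Consider a finite solvable W-game in which each agent has at least two decisions. A player without perfect recall has $K\le3/4$ and $D\ge3-2\sqrt2$. The causal game $L_2$ attains both bounds.

*Proof.* By Theorem 9, we may suppose the player causal. By Proposition 3, some site $y$ has pasts $\alpha,\beta$ with $\beta\not\subseteq\alpha$. The pairs $(\alpha(y,1),\emptyset)$ and $(\beta(y,0),\beta)$ form a ladder, so $K\le3/4$.

Let $\mu$ put weight $t=\sqrt2-1$ on $\beta(y,0)$, and weight $1-t$ on $\alpha(y,1)$, avoiding $\beta$. Suppose that $\pi$ has error at most $\varepsilon$ in every environment. Put $q=\pi_y(0)$ and $s=\pi[\beta]$. The events $[\alpha(y,1)]$, $[\beta]\setminus[\beta(y,0)]$ and $[\beta(y,0)]$ give, respectively,
$$\varepsilon\ge q-t,\qquad\varepsilon\ge s(1-q),\qquad\varepsilon\ge t-sq.$$
Averaging the last two inequalities with weights $q$ and $1-q$ gives $\varepsilon\ge t(1-q)$. Adding $t$ times the first gives $(1+t)\varepsilon\ge t(1-t)$, that is, $\varepsilon\ge3-2\sqrt2$. Sharpness follows from Propositions 3 and 7. ∎

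### 4.3 How a player with $K>19/27$ can forget

In this subsection, we assume $K>19/27$. The player is causal by Theorem 9, and there is no ladder of length three by Lemma 6. Each measure used below has mass $2/3<K$, and $\pi$ denotes a product satisfying (1) for that measure.

**Lemma 11.**

1. If $x$ occurs in a past of $y$, then $y$ occurs in no past of $x$.
2. The pasts of each site are totally ordered by inclusion.

*Proof.* Suppose that $(x,u)$ belongs to a past $\alpha$ of $y$, and $(y,v)$ to a past $\beta$ of $x$. The nodes $\alpha(y,v')$ and $\beta(x,u')$ clash twice, contradicting Lemma 5.

Next, suppose that $\alpha,\beta$ are incomparable pasts of $y$. Put weight $1/3$ on $\alpha(y,0)$, avoiding $\beta$, and $1/3$ on $\beta(y,1)$, avoiding $\alpha$. Then $\pi[\alpha],\pi[\beta]<2/3$. Hence $\pi_y(0)$ and $\pi_y(1)$ both exceed $1/2$, which is absurd. ∎

Write $y^-$ and $y^+$ for the smallest and largest pasts of $y$. The site $y$ *forgets* the literals of $y^+\setminus y^-$, and is *forgetful* if there are any.

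A node is *plain* if it contains no forgetful site. A plain node contained in another node is an initial segment of it, because its last site has only one past.

A forgetful site $y$ is *leading* if $y^-$ is plain. In particular, the first forgetful site of any node is leading. A leading site is *primary* if $y^+$ is plain, and *secondary* otherwise.

**Proposition 12.** Suppose that $K>19/27$.

1. If two pasts of a site both contain a forgetful site $y$, they coincide from $y$ onward.
2. For each secondary site $z$, there are a primary site $y$ and a value $u$ with $z^-=y^+$ and $z^+=y^+(y,u)$. We say that $z$ is *attached* to $(y,u)$.
3. Secondary sites are attached to at most one literal of each primary site. If a primary site forgets $(x,u)$, then no past of a primary site gives another value to $x$.

*Proof.* We first establish an inequality, and then take the items in order.

• **Forks.** Let $\gamma,\delta$ be pasts of a site $t$, with $\gamma$ a proper initial segment of $\delta$. Let $(x,v)$ be the literal that follows $\gamma$ in $\delta$. A *fork of mass $W$* puts weight $W/3$ on $\delta(t,0)$ and $2W/3$ on $\gamma(x,v')(t,1)$. If the measure includes such a fork, then
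$$\pi[\gamma]>4W/3.\tag{2}$$
Indeed, otherwise the nodes $\gamma(x,v')$ and $\gamma(t,1)$ force $\pi_x(v'),\pi_t(1)>1/2$. This gives $\pi[\delta(t,0)]<W/3$, contradicting (1).

• **Item 1.** Take a counterexample $\gamma\subsetneq\delta$, two pasts of a site $t$, with $\delta$ as short as possible. Write $\gamma=\alpha_0\tau$ and $\delta=\alpha\tilde\tau$, where $\tau$ and $\tilde\tau$ start with $(y,u)$. Lemma 11 gives $\alpha_0\subseteq\alpha$ and $\tau\subsetneq\tilde\tau$.

The word $\tau$ is an initial segment of $\tilde\tau$. This is clear if its last site is $y$, and otherwise follows from minimality, applied to that last site. So $\delta=\alpha\tau\xi$, where $\xi$ starts with some literal $(x,v)$.

Suppose that there is a literal $(s,r)\in\alpha\setminus\alpha_0$, and let $\eta$ be the part of $\alpha$ before $s$. Consider the pairs
$$(\eta(s,r'),\ \emptyset),\qquad(\alpha\tau(x,v'),\ \gamma),\qquad(\delta(t,0),\ \gamma(t,0)).$$
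The first difference $C_1\setminus E_1$ clashes with the other two at $s$, and these clash with each other at $x$. The required noninclusions are witnessed by $y$ and $t$. This is a ladder of length three, which is excluded. Hence $\alpha_0=\alpha$, and $\gamma,\delta$ admit a fork.

If $\alpha\ne y^-$, take a fork of mass $1/3$, and put weight $1/3$ on $y^-(y,u')$, avoiding $\alpha$. Then (1) and (2) give the contradiction
$$\tfrac49<\pi[\gamma]\le\pi[\alpha]\,\pi_y(u)<\tfrac23\cdot\tfrac23.$$

If $\alpha=y^-$, take a fork of mass $1/2$ whose two points avoid $y^+$. This is possible because, by Lemma 11, no site of $y^+\setminus\alpha$ occurs in $\delta(t,0)$. Put weight $1/6$ on $y^+(y,u')$. Then $\pi[y^+]<1/2$ and $\pi_y(u)\ge\pi[\gamma]>2/3$. So $\pi[y^+(y,u')]<1/6$, again a contradiction.

• **Item 2.** Write $z^+=\alpha(y,u)\xi$, where $y$ is the first forgetful site. The plain node $z^-$ is an initial segment of $\alpha$.

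Suppose that $\alpha\ne y^+$. By Lemma 11, $z$ does not occur in $y^+$, and $y^+\not\subseteq z^+(z,0)$. Put weight $1/3$ on $z^+(z,0)$, avoiding $y^+$, and $1/3$ on $y^+(y,u')(z,1)$. As $\pi[y^+]<2/3$, we get $\pi_y(u')>1/2$. The second point lies in $[z^-(z,1)]$, so $\pi_z(0)<2/3$, and the first point then forces $\pi_y(u)>1/2$. This is absurd. Thus $\alpha=y^+$, and $y$ is primary.

Suppose that $z^-\ne\alpha$. Let $\bar\alpha$ be $\alpha$ with its last value changed. It contains both $y^-$ and $z^-$. Put weight $1/3$ on $\bar\alpha(y,u')(z,1)$ and $1/3$ on $z^+(z,0)$. We obtain the contradiction
$$\tfrac13<\pi[\alpha]\,\pi_y(u)\,\pi_z(0)<(\tfrac23)^3.$$
Thus $z^-=\alpha$.

Finally, if $\xi$ started with a literal $(x,v)$, then
$$(y^-(y,u'),\ \emptyset),\qquad(\alpha(y,u)(x,v'),\ \alpha),\qquad(z^+(z,0),\ \alpha(z,0))$$
would be a ladder. Hence $\xi$ is empty.

• **Item 3.** Suppose that $y$ forgets $(x,u)$ and $z$ forgets $(x,u')$, where $y,z$ are both primary, or both secondary and attached to literals of $x$. In either case $y^-\subseteq z^+$ and $z^-\subseteq y^+$, and the distinct sites $y,z$ occur in neither $y^+$ nor $z^+$.

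Put weight $1/3$ on $y^+(y,0)(z,1)$ and $1/3$ on $z^+(z,0)(y,1)$. The nodes $y^-(y,1)$ and $z^-(z,1)$ give $\pi_y(0),\pi_z(0)<2/3$. Then $\pi_x(u),\pi_x(u')>1/2$, which is absurd.

In the remaining case, $y,z$ are primary, $y$ forgets $(x,u)$, and $(x,u')\in z^-$. Then $y^-\subseteq z^-$. Take a fork of mass $1/2$ for the pasts $z^-,z^+$, giving the value $1$ to $y$ at both of its points. Put weight $1/6$ on $y^+(y,0)$. We get $\pi_y(1)>1/2$ by (1), and $\pi_x(u')>2/3$ by (2). So $\pi[y^+(y,0)]<1/6$, a contradiction. ∎

### 4.4 The three largest Kuhn constants

**Theorem 13.** Over all players of finite solvable W-games in which each agent has at least two decisions, the three largest values of the Kuhn constant are
$$1,\qquad\frac34,\qquad\frac{19}{27}.$$
The value $1$ characterizes perfect recall. All the values $\rho_k$, $k\geq 2$, are attained by causal games, so $1-1/e$ is an accumulation point.

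*Proof.* By Propositions 3 and 7 and Theorem 10, it suffices to show that $K>19/27$ implies $K\ge3/4$. So assume $K>19/27$, and let $w$ have mass $3/4$. By compactness, we may suppose that $w$ has full support. We build a product covering $w$ in four steps.

• **Blocks.** There are three kinds of sites: the nonforgetful sites with a plain past, which we call *plain*; the leading sites; and the sites $t$ for which $t^-$ is not plain.

For $t$ of the third kind, let $y$ be the last leading site in $t^-$. By Item 1 of Proposition 12, all the pasts of $t$ have the same part $\tau(t)$ from $y$ onward. The *block* of $y$ consists of these sites $t$ and of $y$ itself, with $\tau(y)=\emptyset$.

The *paths* of the block are the empty word and the words $\tau(t)(t,u)$ for $t$ in the block. Each $\tau(t)$ is itself a path. Every node that is not plain has the form $E\tau$, where $E$ is a past of a leading site and $\tau$ is a nonempty path of its block.

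Suppose that the paths of a block carry demands $d(\tau)\ge0$, with $d(\emptyset)=0$, and that
$$\sum_{\tau\in\mathcal F}d(\tau)\le1\quad\text{for every family }\mathcal F\text{ of pairwise clashing paths.}\tag{3}$$
Then the probabilities at the sites of the block can be chosen so that $\pi[\tau]\ge d(\tau)$ for all paths. To see this, we use a backward recursion, as in the sequence form [8]:
$$M(\tau)=\max\Big(d(\tau),\ \max_{t:\,\tau(t)=\tau}\sum_uM(\tau(t,u))\Big).$$
Here $\tau(t,u)$ is the word $\tau$ followed by the literal $(t,u)$, and an empty maximum is $0$. Each $M(\tau)$ is the total demand of a pairwise clashing family of paths containing $\tau$, so $M(\emptyset)\le1$. For $t$ with $\tau(t)=\tau$, take $\pi_t(u)$ proportional to $M(\tau(t,u))$, or arbitrary if these numbers all vanish. Induction gives $\pi[\tau]\ge M(\tau)\geq d(\tau)$.

• **Plain sites.** We assign a surplus $\sigma(\alpha)\ge0$ to each plain node, starting from $\sigma(\emptyset)=1/4$. Let $x$ be a plain site with past $\alpha$.

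If some primary site forgets $(x,u)$, give the whole surplus $\sigma(\alpha)$ to $\alpha(x,u)$, and none to the other values of $x$. This $u$ is unique by Item 3 of Proposition 12. Otherwise, divide $\sigma(\alpha)$ among the nodes $\alpha(x,u)$ in proportion to $w$.

Let $\pi_x(u)$ be the ratio of the values of $w+\sigma$ at $\alpha(x,u)$ and at $\alpha$. Then $\pi=w+\sigma\ge w$ on all plain nodes.

Let $y$ be primary. By Item 3, each step along $y^+$ receives either the whole surplus or a proportional share. So the ratio $\sigma/w$ never falls below its initial value $1/3$. The steps after $y^-$ receive the whole surplus. Hence all the pasts of $y$ have a common surplus $\sigma>0$, and
$$w[y^-]\le3\sigma.\tag{4}$$

• **The block of a primary site $y$.** A *level* is a past of $y$, or the node $y^+(y,u)$ if a secondary site is attached to $(y,u)$. By Item 3, the levels form a chain.

A past $E$ is *admissible* for a nonempty path $\tau$ if $E\tau$ is a node. The extra level $y^+(y,u)$ is admissible only for the path $(y,u)$. Define
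$$d(\tau)=\max_{E\text{ admissible for }\tau}\frac{w([E]\cap[\tau])}{\sigma+w[E]}.$$
To check (3), take a pairwise clashing family of nonempty paths, and choose a maximizing level for each member.

Suppose that three distinct levels $E_1\subsetneq E_2\subsetneq E_3$ are chosen, for paths $\tau_1,\tau_2,\tau_3$. If $E_3$ is a past of $y$, the pairs $(E_i\tau_i,E_i)$ form a ladder, because paths contain no plain site. Otherwise, let $z$ be attached to $(y,u)$, and use $(z^+(z,0),\,y^+(z,0))$ as the third pair. Its difference is $(y,u)=\tau_3$, and $z$ does not occur in $E_2\tau_2$, so we have a ladder again.

Thus at most two levels $E\subseteq E'$ are chosen. Put $c=w[E']$ and $b=w[E]-c$. The paths of the family have disjoint cylinders, so their total demand is at most
$$\frac{c}{\sigma+c}+\frac{b}{\sigma+b+c}.$$
This is at most $1$ exactly when $c(b-\sigma)\le\sigma^2$. By (4), we have $b+c\le3\sigma$, and so
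$$c(b-\sigma)\le c(2\sigma-c)\le\sigma^2.$$
Hence (3) holds, and the demands can be met. As $\pi[E]=\sigma+w[E]$ for each past $E$ of $y$, every node $E\tau$ satisfies $\pi[E\tau]\ge w[E\tau]$.

• **The block of a secondary site $z$.** Let $z$ be attached to $(y,u)$, and let $\sigma$ be the surplus of the pasts of $y$. The only pasts of $z$ are $z^-=y^+$ and $z^+=y^+(y,u)$. Put $c=w[z^+]$ and $b=w[z^-]-c$. The previous steps give
$$\pi[z^-]=\sigma+b+c,\qquad\pi[z^+]\ge(\sigma+b+c)\,\frac c{\sigma+c},$$
where the inequality comes from the extra level.

For each nonempty path, define $d(\tau)=\max_{E\in\{z^-,z^+\}}w([E]\cap[\tau])/\pi[E]$. The total demand of a pairwise clashing family is at most
$$\frac c{\pi[z^+]}+\frac b{\pi[z^-]}\le\frac{\sigma+c}{\sigma+b+c}+\frac b{\sigma+b+c}=1.$$
So these demands can be met too.

We have now defined $\pi$ at every site, and $\pi\ge w$ on all nodes, hence on all cells. ∎

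## 5 Discussion

Exact equivalence is isolated among finite solvable games: an approximation with a factor above $3/4$, or with an error below $3-2\sqrt2$, already implies perfect recall. Noncausal players are much further from equivalence, and none comes closer than the one in Witsenhausen's example.

The proofs of the gaps use only the partitions $\mathcal P_e$. They therefore apply to finite game trees in which each move has at least two alternatives and no play meets an information set twice. There, the sites are the player's information sets, and perfect recall means that each has one past.

The numbers $\rho_k$ do not exhaust the Kuhn constants in $(1-1/e,1)$. Take binary sites $x_1,x_2,y$ and two trees, the $i$-th of which queries $x_i$ and then, if $x_i=0$, queries $y$. The pasts of $y$ are incomparable, so the proof of Lemma 11 gives $K\le2/3$. Conversely, a measure $w$ of mass $2/3$ is covered by choosing
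$$\pi_{x_i}(0)=\tfrac13+w[(x_i,0)],\qquad\pi_y(u)\ge\frac{w[(y,u)]}{\frac13+w[(y,u)]},$$
which is possible by concavity. So $K=2/3$, which lies strictly between $\rho_6$ and $\rho_5$.

We leave open whether the fourth largest value is $\rho_4=175/256$, and whether $1-1/e$ is the largest accumulation point.

## A Partitions with at most two clashes

Szörényi's theorem [9] states the following. If a Boolean cube is partitioned into at least two cylinders, any two of which clash at no more than two sites, then some site occurs in every cell.

**Proposition 14.** Consider a partition of a finite product $\prod_x\mathbb U_x$ into cylinders, where $|\mathbb U_x|\ge2$. If any two cells clash at no more than two sites, then the partition has a tree.

*Proof.* It suffices to find a site common to all cells when there are at least two cells, since we can then query it and recurse. We use induction on $\sum_x|\mathbb U_x|$. The Boolean case is Szörényi's theorem. So suppose that some site $x$ has three distinct values $1,2,3$, and that no site is common to all cells. Let $C$ be a cell omitting $x$.

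Delete the value $i\in\{1,2,3\}$ from $\mathbb U_x$. The cells not containing $(x,i)$ partition the smaller product. They include the nonempty word $C$, so there are at least two of them. By induction, they have a common site $y_i\ne x$. In other words,
$$\text{every cell omitting }y_i\text{ contains }(x,i).\tag{5}$$
Each $y_i$ is omitted by some cell, so the three sites $y_i$ are distinct. All three occur in $C$, say with value $0$.

Fix a point of $[C]$. For $v\in\{0,1\}^3$, let $(i;v)$ be this point with $x$ reset to $i$ and $(y_1,y_2,y_3)$ reset to $v$. Call $v$ *free* if the cell of $(i;v)$ omits $x$. This does not depend on $i$. By (5), the cell of $(i;v)$ always contains the sites $y_j$ with $j\ne i$, and it contains all three when $v$ is free.

Let $v$ be free, and let $\bar v$ be its complement. The cell of $(i;\bar v)$ must omit $y_i$, since otherwise it would clash three times with the cell of $(i;v)$. By (5), it contains $x$. Hence neither $\bar v$ nor any of its three neighbors is free. So any two free vectors differ in at most one coordinate.

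It follows that two of the three unit vectors are not free, say $100$ and $010$. The cell of $(1;100)$ contains $x$ and $y_2$. It also contains $y_1$, because it must clash with $C$. Likewise, the cell of $(2;010)$ contains $x$, $y_1$ and $y_2$. These two cells clash at all three of these sites, a contradiction. ∎
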